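# UNIFORM RATES OF CONVERGENCE FOR A SMOOTHING-SPLINES-LIKE ESTIMATOR AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PINHEIRO (1991) proposed a regression estimator that penalizes the errors of local first order Taylor approximations. He proved almost sure uniform consistency for the function and its gradient, without a rate, for a version constrained by an *a priori* bound on the derivatives. We study the unconstrained generalized least squares version, which is the one computed in practice. The regressors have a density bounded away from zero and infinity on a compact convex subset of $\mathbb R^K$, the errors are sub-Gaussian, and the true function has a Lipschitz gradient.

For $K\le4$ and a suitable bandwidth, the function is estimated almost surely at the optimal uniform rate $(\log N/N)^{2/(K+4)}$, up to the boundary, and the gradient at a polynomial rate. The gradient attains the optimal rate $(\log N/N)^{1/(K+4)}$ if $K\le 2$, or if the density is continuous and the boundary is $C^1$. Under these last two conditions and normal errors, we show that for $K\ge5$ no bandwidth $h\to0$ with $Nh^K\ge C_0\log N$ gives the optimal rates.

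We also treat Taylor penalties of any order with a separate penalty weight. With a sufficiently high order, they attain the optimal uniform rates for Hölder functions and their derivatives in every dimension and on every convex support, using $O(\log N)$ neighbors per observation.

## 1. INTRODUCTION

Consider $N$ observations from the model

$$y_n=f^0(x_n)+\varepsilon_n\qquad(n=1,\dots,N)\tag{1.1}$$

where the distinct points $x_n$ belong to a convex set $\mathcal X\subset\mathbb R^K$. We wish to estimate $f^0$ and its derivatives uniformly on $\mathcal X$. If $f^0$ has smoothness $\beta$, the best possible uniform rate for a derivative of order $j$ is $(\log N/N)^{(\beta-j)/(2\beta+K)}$ (STONE (1982)).

Smoothing splines penalize the integral of a squared derivative. PINHEIRO (1991) replaced this integral by a sum of squared Taylor errors between neighboring observations. We write his criterion for a general order $m\ge1$. Let $\mathcal P$ be the space of polynomials of degree less than $m$. A *field* is a list $U=(U_1,\dots,U_N)\in\mathcal P^N$, and its *values* are $u_n=U_n(x_n)$. The estimator $\hat U$ minimizes, over all fields,

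$$N^{-1}\sum_n(y_n-u_n)^2+\Big(\frac bh\Big)^{2m}N^{-1}\sum_sN_s^{-1}\sum_nw_{sn}\,[u_n-U_s(x_n)]^2\tag{1.2}$$

where:

1) $w_{sn}=w(|x_n-x_s|/h)$, for a weight function $w$ and a bandwidth $h$;

2) $N_s$ counts the indices $n$ with $w_{sn}>0$;

3) $b\in[h,1]$ fixes the weight of the penalty.

Pinheiro's criterion (his (3.1)) is the case

$$m=2,\qquad b=h^{1/2}.\tag{1.3}$$

His generalized least squares (GLS) estimators, (4.3)-(4.4) in his paper, are then $\hat U_s(x_s)$ and $\nabla\hat U_s(x_s)$.

To obtain estimates between the observations, fix a smooth $\chi\ge0$ supported in the open unit ball and equal to 1 on the ball of radius $1/2$. Put

$$\tilde U(x)=\sum_s\chi_s(x)U_s(x),\qquad \chi_s(x)=\frac{\chi((x-x_s)/h)}{\sum_t\chi((x-x_t)/h)},\tag{1.4}$$

and let $\hat f$ be this function for $U=\hat U$.

Pinheiro's main theorem concerns minimization over a sieve contained in a fixed ball of $C^2$. It gives almost sure uniform convergence of the function and its gradient. The proof rests on the compactness of that ball, so it yields no rate and does not cover the GLS estimators.

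We remove the constraint and obtain rates. Suppose that the regressors are i.i.d. with a density bounded away from zero and infinity, and that the errors are sub-Gaussian.

(i) Under (1.3), with $\beta=2$ and $K\le4$, the function estimates attain Stone's rate on every convex support, and the gradient estimates converge at a polynomial rate. The latter attain Stone's rate if $K\le2$, or if the density is continuous and the boundary is $C^1$.

(ii) For a continuous density, a $C^1$ boundary and normal errors, we prove matching lower bounds. They show that (1.3) is suboptimal for $K\ge5$, for all $h\to0$ with $Nh^K\ge C_0\log N$.

(iii) If $b$ is chosen freely and $j<\beta\le m$, Stone's rate is attained on every convex support when $K\le2(m-j)$. For a continuous density and a $C^1$ boundary it is attained when $K<4m-2j$.

These conditions on the design and the errors are stronger than Pinheiro's. Our pointwise bounds need only finite variances, but section 3 shows that finite variances would not suffice for the uniform bounds.

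Section 2 contains the main theorem and section 3 the lower bounds. Section 4 derives (i)-(iii). Section 5 compares the results with earlier work. The longer proofs are in the appendices.

## 2. RATES OF CONVERGENCE

**Assumption (A1):** $\mathcal X$ is compact and convex with nonempty interior. The probability $\mu$ on $\mathcal X$ has a density $p$ bounded away from zero and infinity.

**Assumption (A2):** $w$ is positive and Lipschitz on $[0,1)$ and vanishes on $[1,\infty)$.

**Assumption (A3):** $f^0\in\mathcal H(\beta,L)$ for some $0<\beta\le m$. This means that, with $k=\lceil\beta\rceil-1$, we have $f^0\in C^k(\mathcal X)$ and $|D^kf^0(x)-D^kf^0(z)|\le L|x-z|^{\beta-k}$ on $\mathcal X$.

**Assumption (A4):** Given the regressors, the errors are independent, with mean zero and variance at most $\sigma^2$. We call them sub-Gaussian if also $\mathbb Ee^{t\varepsilon_n}\le e^{\sigma^2t^2/2}$ for all $t$.

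**Assumption (A5):** $N\ge3$, $Nh^K\ge\log N$, and the design is *$\delta$-balanced*. This means that $\mathcal X$ has a Borel partition $Z_1,\dots,Z_N$ with $Z_n\subset B(x_n,\delta h)$ and $|N\mu(Z_n)-1|\le\delta$.

Here $B(x,r)$ is an open ball, and $D^k$ denotes the array of derivatives of order $k$. Assumption (A5) allows fixed designs, and Lemma 2.2 verifies it for random ones. Expectations are conditional on the regressors.

Fix a compact set $\mathcal X_0\subset\mathcal X$. We call it *regular* if $p$ is continuous at each of its points and $\mathcal X$ has a unique supporting hyperplane at each point of $\mathcal X_0\cap\partial\mathcal X$. For continuous $p$, the whole of $\mathcal X$ is regular if its boundary is $C^1$. So is any compact subset of a box that avoids the intersections of its faces.

There are two *estimates of order $j$*: $D^\alpha\hat U_s(x_s)$ at the observations and $D^\alpha\hat f(x)$ at any point, with $|\alpha|=j$. Their uniform errors are

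$$\Delta_j=\max_{|\alpha|=j}\max_{x_s\in\mathcal X_0}|D^\alpha(\hat U_s-f^0)(x_s)|,\qquad\tilde\Delta_j=\max_{|\alpha|=j}\sup_{x\in\mathcal X_0}|D^\alpha(\hat f-f^0)(x)|.$$

Positive constants $c,C$ may depend on $K,m,\beta,w,\chi,\mathcal X,\mathcal X_0,p$. They do not depend on $N,h,b,L,\sigma$ or the data.

**Theorem 2.1:** *Assume (A1)-(A2). There exist $\delta>0$ and $0<\kappa<K/2$, with $\kappa\le1/2$ if $\mathcal X_0$ is regular, such that the following holds under (A3)-(A5) for $0<h\le b\le1$ and every integer $0\le j<\beta$. Put*

$$\Gamma_j=(b/h)^{\max(0,\,\kappa+j-m)},\qquad\tau_j=(Nb^K)^{-1/2}+(h/b)^{2m-j}.$$

*(a) The minimizer of (1.2) is unique. Every estimate of order $j$ at a point of $\mathcal X_0$ has absolute bias at most $C\Gamma_jLb^{\beta-j}$ and standard deviation at most $C\Gamma_j\sigma b^{-j}\tau_j$.*

*(b) If the errors are sub-Gaussian, then*

$$\Delta_j+\tilde\Delta_j\le C\Gamma_jb^{-j}\big(Lb^\beta+\sigma\tau_j\sqrt{\log N}\big)\tag{2.1}$$

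*both in expectation and with conditional probability at least $1-N^{-3}$.*

*In particular, $\Gamma_j=1$ whenever*

$$K\le2(m-j)\quad\text{or}\quad\mathcal X_0\text{ is regular}.\tag{2.2}$$

Thus the effective bandwidth is $b$. Under (1.3) it is $h^{1/2}$, much larger than the neighborhoods that enter the penalty.

The proof uses three lemmas. The first deals with the design.

**Lemma 2.2:** *Let the $x_n$ be i.i.d. with law $\mu$ satisfying (A1). For each $\delta\in(0,1)$ there is $C_0\ge1$ such that, with probability at least $1-N^{-2}$, the design is $\delta$-balanced for every $h\le1$ with $Nh^K\ge C_0\log N$.* (Proof: Appendix A.)

Write $\langle u,v\rangle=N^{-1}\sum_nu_nv_n$ and $\|u\|_A^2=N^{-1}\sum_{x_n\in A}u_n^2$. Define the residuals and the energy of a field by

$$\rho_{sn}(U)=\frac{u_n-U_s(x_n)}{h^m},\qquad e_s=N_s^{-1}\sum_nw_{sn}\rho_{sn}(U)^2,\qquad E(U;A)=N^{-1}\sum_{x_s\in A}e_s .$$

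We omit $A$ when $A=\mathcal X$, and write $E(U,V)$ for the associated bilinear form. The first order conditions for (1.2) are

$$b^{2m}E(\hat U,V)=\langle y-\hat u,v\rangle\quad\text{for all fields }V.\tag{2.3}$$

Fix $x\in\mathcal X_0$ and write $B_r=B(x,r)$. Let $S(U;r)$ be the least number such that

$$|E(U,V)|\le S(U;r)\,\big(r^{-m}\|v\|+E(V)^{1/2}\big)$$

for all $V$ with $V_s=0$ whenever $x_s\notin B_r$. The second lemma says that, when this number is small, the energy cannot concentrate near $x$.

**Lemma 2.3:** *Assume (A1)-(A2) and let $M\ge1$. There exist $0<\delta\le\theta\le1/5$ and a non-integer $\kappa$, with the bounds stated in Theorem 2.1 and $\theta^{-\kappa}\ge M$, such that*

$$E(U;B_{\theta r})^{1/2}\le\theta^{K/2-\kappa}E(U;B_r)^{1/2}+\delta^{-1}S(U;r)\tag{2.4}$$

*for every $\delta$-balanced design, every field $U$, every $x\in\mathcal X_0$ and every $r\in[h/\delta,\delta]$.* (Proof: Appendix B.)

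We use $\delta,\theta,\kappa$ from this lemma, for a value of $M$ fixed in Appendix C. Let $\mathcal T=\{b\theta^i:i\ge0\}\cap[h,b]$ and $d_n=\max(h,|x_n-x|)$. For a small constant $\epsilon>0$, also fixed in Appendix C, put

$$\eta(z)=\exp\{-\epsilon(1+|z-x|^2/b^2)^{1/2}\},\qquad Y(t)^2=N^{-1}\sum_{x_n\in B_t}(d_n/t)^{1/2}y_n^2,$$

$$\Pi_j(y)=b^{-K/2}\|\eta^{1/2}y\|+\sum_{t\in\mathcal T}(t/b)^{2m-j}t^{-K/2}Y(t).$$

**Lemma 2.4:** *Assume (A1), (A2), (A5) and $h\le b\le 1$. For every $y\in\mathbb R^N$ the minimizer is unique. For $x\in\mathcal X_0$ and $|\alpha|=j<m$,*

$$|D^\alpha\hat f(x)|\le C\Gamma_jb^{-j}\Pi_j(y),\tag{2.5}$$

*and, if $x=x_s$,*

$$|D^\alpha\hat U_s(x_s)|\le Cb^{-j}\big[\Gamma_j\Pi_j(y)+(h/b)^{2m-j}|y_s|\big].\tag{2.6}$$

(Proof: Appendix C.)

**Proof of Theorem 2.1.** The estimators are linear in $y$. They reproduce every polynomial in $\mathcal P$, because the corresponding constant field makes (1.2) vanish. The bias at $x$ is therefore the estimate computed from $y_n=f^0(x_n)-T(x_n)$, where $T$ is the Taylor polynomial of $f^0$ at $x$ of degree $\lceil\beta\rceil-1$.

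By convexity, $|y_n|\le CL|x_n-x|^\beta$. A ball of radius $t\ge h$ contains at most $CNt^K$ observations, by (a.1) below. Hence $Y(t)\le CLt^{\beta+K/2}$ and $\|\eta^{1/2}y\|\le CLb^{\beta+K/2}$, so that $\Pi_j(y)\le CLb^\beta$. Also $y_s=0$ when $x=x_s$. Lemma 2.4 gives the bias bound.

For arbitrary $y$, summing a geometric series for each $n$ gives $\sum_{t\in\mathcal T}Y(t)^2\le C\|y\|^2$. By the Cauchy-Schwarz inequality,

$$\Pi_j(y)^2\le C\Big[N^{-1}\sum_{t\in\mathcal T}(t/b)^{4m-2j}t^{-K}\Big]\sum_ny_n^2 .$$

If $K<4m-2j$, the bracket is at most $C/(Nb^K)$. Otherwise each of its terms is at most $(h/b)^{4m-2j}/(Nh^K)$, and there are at most $C\log N\le CNh^K$ terms. In both cases it is at most $C\tau_j^2$. So each estimate has the form $\sum_na_ny_n$ with $(\sum_na_n^2)^{1/2}\le C\Gamma_jb^{-j}\tau_j$. This proves (a).

For (b) it remains to treat the data $y=\varepsilon$. By (1.4) and (c.1) below, $D^\alpha\hat f$ has Lipschitz constant at most $Ch^{-m}N^{1/2}\max_n|\varepsilon_n|$ on $\mathcal X$. Since $h\ge1/N$, replacing $\mathcal X_0$ by a net of mesh $N^{-m-1}$ changes the supremum by at most $CN^{-1/2}\max_n|\varepsilon_n|$, and $N^{-1/2}\le\tau_j$. We are left with the maximum of at most $N^C$ sub-Gaussian variables with parameter $C\Gamma_j\sigma b^{-j}\tau_j$. The union bound and integration of the tail give (2.1). ∎

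## 3. LOWER BOUNDS

Let $\mathcal R_j$ and $\tilde{\mathcal R}_j$ be the suprema of $\mathbb E\Delta_j$ and $\mathbb E\tilde\Delta_j$ over $f^0\in\mathcal H(\beta,L)$.

**Theorem 3.1:** *In the setting of Theorem 2.1, suppose that $\mathcal X_0$ has nonempty interior. There is $c>0$ such that the following hold when $b\le c$.*

*(a) If (2.2) holds, $h\le cb$, and the errors are i.i.d. normal with variance $\sigma^2$, then*

$$\min(\mathcal R_j,\tilde{\mathcal R}_j)\ge c\,b^{-j}\Big(Lb^\beta+\sigma\sqrt{\frac{\log(1/b)}{Nb^K}}\Big).$$

*(b) If the errors are i.i.d. and symmetric, then*

$$\mathcal R_0\ge c\,(h/b)^{2m}\,\mathbb E\max_{x_n\in\mathcal X_0}|\varepsilon_n|.$$

*For normal errors, $\mathcal R_0\ge c\sigma(h/b)^{2m}\sqrt{\log N}$.* (Proof: Appendix D.)

Under the conditions of (a), and for $b$ at most a fixed negative power of $N$, the bound (2.1) is therefore the exact order of $\mathcal R_0$.

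Part (b) also shows why a tail condition is needed. Take (1.3) with $K=4$ and $h\asymp(\log N/N)^{1/4}$. Let the errors be symmetric with $P(|\varepsilon_n|>t)=t^{-3}$ for $t\ge1$. Their variance is finite, but $\mathcal R_0\ge ch^2N^{1/3}$, whereas the right side of (2.1) is of the smaller order $h$.

## 4. THE CHOICE OF THE BANDWIDTHS

In this section the regressors are i.i.d. with law $\mu$, (A1)-(A4) hold, and $L,\sigma>0$ are fixed. Call $h$ *admissible* if $Nh^K\ge C_0\log N$, where $C_0$ is given by Lemma 2.2 for the $\delta$ of Theorem 2.1. Some lower bound on $h$ is unavoidable, since an observation without neighbors has $\hat u_s=y_s$.

By the Borel-Cantelli lemma, almost surely (A5) holds for all large $N$ and all admissible $h$. For sub-Gaussian errors, (2.1) then holds almost surely for all large $N$, simultaneously over any prescribed grid of $N$ pairs $(h,b)$ with $h$ admissible. The statements below hold almost surely.

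**Corollary 4.1 (Pinheiro's estimator):** *Let $m=\beta=2$ and $b=h^{1/2}$.*

*(a) Let $K\le4$, let the errors be sub-Gaussian, and take $h=a(\log N/N)^{2/(K+4)}$, where $a>0$, and $a^4\ge C_0$ if $K=4$. For every $\mathcal X_0$, including $\mathcal X_0=\mathcal X$,*

$$\Delta_0+\tilde\Delta_0=O\big((\log N/N)^{2/(K+4)}\big),\qquad\Delta_1+\tilde\Delta_1=O(N^{-c}).$$

*If $K\le2$ or $\mathcal X_0$ is regular, then $\Delta_1+\tilde\Delta_1=O\big((\log N/N)^{1/(K+4)}\big)$.*

*(b) Let $\mathcal X_0$ be regular with nonempty interior, and let the errors be i.i.d. normal. For every $K$, for $j=0,1$, and for admissible $h$ at most a fixed negative power of $N$,*

$$\mathcal R_j\asymp\tilde{\mathcal R}_j\asymp h^{-j/2}\Big(h+\sqrt{\frac{\log N}{Nh^{K/2}}}\Big).\tag{4.1}$$

*For $K\ge5$, the best order over all admissible $h\to0$ is $(\log N/N)^{(2-j)/(2K)}$, which is slower than Stone's rate.*

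**Proof.** When $h$ is at most a negative power of $N$, we have $(h/b)^{4-j}\sqrt{\log N}=o(h)$. So (2.1) is bounded by $C\Gamma_j$ times the right side of (4.1).

The bandwidth in (a) is admissible for large $N$ and balances the two terms. Since $K\le4$, we have $\kappa<2$ and $\Gamma_0=1$. Moreover $\Gamma_1h^{1/2}=h^{\min(1/2,\,1-\kappa/2)}$. This proves (a).

Theorem 3.1(a) completes (4.1). It also gives the lower bound $ch^{1-j/2}$ for every admissible $h\to0$. At $h\asymp(\log N/N)^{1/K}$ the square root in (4.1) is of order $h^{K/4}$, which is at most $h$ for $K\ge5$. ∎

The obstacle for $K\ge5$ comes from tying $b$ to $h$. Separating them, and raising the order if necessary, removes it.

**Corollary 4.2:** *Let $j<\beta\le m$. Suppose that $K\le2(m-j)$, or that $\mathcal X_0$ is regular and $K<4m-2j$. Take*

$$h=(C_0\log N/N)^{1/K},\qquad b=(\log N/N)^{1/(2\beta+K)}.$$

*For sub-Gaussian errors,*

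$$\Delta_j+\tilde\Delta_j=O\big((\log N/N)^{(\beta-j)/(2\beta+K)}\big).$$

*Conversely, let $K\ge4m$, let $\mathcal X_0$ be regular with nonempty interior, and let the errors be i.i.d. normal. Then $\mathcal R_0$ does not attain Stone's rate for any choice with $h$ admissible and $h\le b\to0$.*

**Proof.** In both cases $\Gamma_j=1$ and $K<4m-2j$. Hence

$$(h/b)^{2m-j}(Nb^K)^{1/2}=(h/b)^{2m-j-K/2}(C_0\log N)^{1/2}\to0,$$

and (2.1) gives the rate.

For the converse, put $r_N=(\log N/N)^{\beta/(2\beta+K)}$ and suppose $\mathcal R_0=O(r_N)$. Theorem 3.1(b) forces $h/b\to0$, and part (a) then forces $b^\beta=O(r_N)$. It follows that

$$(h/b)^{2m}\ge(h/b)^{K/2}\ge\big(\log N/(Nb^K)\big)^{1/2}\ge cr_N.$$

Part (b) now gives $\mathcal R_0\ge cr_N\sqrt{\log N}$, a contradiction. ∎

For example, take $\beta=2$. On regular sets, Pinheiro's penalty with a free weight is optimal for the function when $K\le7$, and for the gradient when $K\le5$. With $m\ge1+K/2$, both rates are optimal in every dimension and on every convex support, without continuity of $p$.

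## 5. A COMPARISON WITH RESULTS FOR OTHER ESTIMATORS

The rates themselves are classical, and local polynomial estimators attain them (STONE (1982)). Our contribution is to determine conditions under which the global criterion (1.2) attains them.

The closest results concern penalties on neighborhood graphs. For $m=1$, (1.2) is graph Laplacian smoothing with weights normalized by $N_s$. Penalties with unknown gradients at the data points have also reappeared in manifold learning (SUN (2013)).

GARCÍA TRILLOS and MURRAY (2019) obtain a uniform error of order $(\log N/N)^{1/(K+2)}$ for Laplacian smoothing of a $C^2$ function on a manifold without boundary. They use a maximum principle, which is not available for $m\ge2$. GREEN, BALAKRISHNAN and TIBSHIRANI (2021a) prove optimality in mean square over first order Sobolev classes for $K\le3$, and ask whether adaptations of the method can exploit higher smoothness. They obtain higher order mean square rates by spectral truncation in (2021b).

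For powers of the graph Laplacian on a torus, GARCÍA TRILLOS, MURRAY and THORPE (2022) obtain the root mean square rate $(\log N/N)^{m/(K+4m)}$. A term corresponding to $(h/b)^{2m}$ occurs in their upper bound and in that of García Trillos and Murray. We know of no earlier result giving optimal uniform rates for derivatives, up to the boundary, for a penalty on a neighborhood graph.

For univariate splines, the local behavior of the weights was studied by SILVERMAN (1984) and NYCHKA (1995), and uniform bounds are in EGGERMONT and LARICCIA (2006). TUO and ZOU (2024) give uniform rates for kernel ridge regression and its derivatives when the true function lies in the Sobolev space $H^m$, $m>K/2$. HOU and LI (2026) attain Stone's rates on the cube with a wavelet kernel. They also show that equivalence of a penalty to a Sobolev norm does not by itself give the right bias over Hölder classes.

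Our proofs adapt several known ideas. Lemma 2.3 follows the compactness method of AVELLANEDA and LIN (1987). For second order equations on point clouds, regularity estimates are due to CALDER, GARCÍA TRILLOS and LEWICKA (2020) and ARMSTRONG and VENKATRAMAN (2023). The comparison of sums with integrals through cells and smoothing follows BURAGO, IVANOV and KURYLEV (2014) and CALDER and GARCÍA TRILLOS (2022). The exponential weight is in the manner of AGMON (1982), and (2.5) is analogous to the potential estimates of DUZAAR and MINGIONE (2011).

## 6. CONCLUDING REMARKS

Under the conditions of Corollary 4.1(a), Pinheiro's GLS estimators need no *a priori* constraint and no boundary correction. This agrees with the good boundary behavior in his simulations.

Three questions remain open here. We do not know whether the gradient rate under (1.3) is optimal on every convex support when $K=3$ or $4$. The necessity of $K<4m-2j$ is proved only for the fitted values, with $j=0$. Finally, our lower bounds do not cover bandwidths with $Nh^K<C_0\log N$.

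## APPENDIX A

### Proof of Lemma 2.2 and preliminary inequalities

For $x\in\mathcal X$ write $B_r=B(x,r)$ and $G_r=\mathcal X\cap B_r$. By convexity, $G_r$ contains a ball of radius $cr$ when $r\le5$. After scaling by $r$, the Poincaré and Sobolev inequalities and the extension theorem (STEIN (1970), ch. VI) therefore hold on $G_r$ with uniform constants.

**Proof of Lemma 2.2.** It suffices to consider the smallest $h$. Take a maximal $\delta h/3$-separated subset of $\mathcal X$. Its Voronoi cells in $\mathcal X$ have diameter less than $\delta h$ and mass at least $c(\delta h)^K$. By Chernoff's inequality, all cell counts are within a factor $1\pm\delta/2$ of their means, except with probability at most $C(\delta h)^{-K}\exp(-c\delta^{K+2}Nh^K)$. This is at most $N^{-2}$ for large $C_0$. Divide each cell into pieces of equal mass, one for each observation in it. ∎

From now on the design is $\delta$-balanced, with $\delta$ below a fixed small number. The constants in the rest of this appendix do not depend on $\delta$.

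**(i) Polynomials.** For $P\in\mathcal P$ put $|P|_{x,r}=\sup_{B(x,r)}|P|$. This norm is equivalent to $\sum_{i<m}r^i|D^iP(z)|$ whenever $|z-x|\le3r$. For $h/16\le r\le5$,

$$c\,r^{K/2}|P|_{x,r}\le\|P\|_{B_r}\le Cr^{K/2}|P|_{x,r}.\tag{a.1}$$

Indeed, the union of the $Z_n$ with $x_n\in B_r$ lies between $G_{r/2}$ and $G_{2r}$. This gives the upper bound, for all $r\ge h/16$. On these cells $|P-P(x_n)|\le C\delta|P|_{x,r}$, so

$$cr^K|P|_{x,r}^2\le\int_{G_{r/2}}P^2d\mu\le4\|P\|_{B_r}^2+C\delta^2r^K|P|_{x,r}^2,$$

which gives the lower bound. Taking $P=1$ shows that $N_s\asymp Nh^K$, and that $|D^i\chi_s|\le Ch^{-i}/(Nh^K)$ on $\mathcal X$ for $i\le m$.

**(ii) Neighboring polynomials are close.** Put $\bar e(x)=h^{-K}E(U;B(x,3h))$. For each $x\in\mathcal X$ there is $P_x\in\mathcal P$ such that

$$|U_s-P_x|_{x,h}\le Ch^m(e_s+\bar e(x))^{1/2}\qquad(|x_s-x|\le2h),\tag{a.2}$$

$$|D^i(\tilde U-P_x)(x)|\le Ch^{m-i}\bar e(x)^{1/2}\qquad(0\le i\le m).\tag{a.3}$$

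To see this, first let $|x_s-x_t|\le h/4$. For $x_n\in B(x_s,h/4)$, both $w_{sn}$ and $w_{tn}$ are at least $c$, and $(U_s-U_t)(x_n)=h^m(\rho_{tn}-\rho_{sn})$. By (a.1),

$$|U_s-U_t|_{x_s,h}^2\le Ch^{2m}(e_s+e_t).$$

For each $z\in\mathcal X$ with $|z-x|\le2h$, the ball $B(z,h/16)$ contains at least $cNh^K$ observations. One of them, with index $t(z)$, satisfies $e_{t(z)}\le C\bar e(x)$. Set $P_x=U_{t(x)}$. Divide the segment from $x$ to $x_s$ into 16 equal parts and apply the last display along the resulting chain of observations. This gives (a.2). Then (a.3) follows from $\tilde U-P_x=\sum_s\chi_s(U_s-P_x)$, Leibniz's rule and the Cauchy-Schwarz inequality.

**(iii) Poincaré inequalities.** For a field $U$ and a function $\phi$ put

$$[U]_{r,A}^2=N^{-1}\sum_{x_s\in A}|U_s|_{x_s,r}^2,\qquad\|\phi\|_{r,G}=\sum_{i<m}r^i\|D^i\phi\|_{L^2(G)}.$$

Integrating the square of (a.3) with $i=m$ gives

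$$\|D^m\tilde U\|_{L^2(G_t)}\le CE(U;B_{t+3h})^{1/2}.\tag{a.4}$$

For $z\in Z_s$, (a.2)-(a.3) give $|D^i(U_s-\tilde U)(z)|\le Ch^{m-i}(e_s+\bar e(z))^{1/2}$. Integrating the square over the cells, we get for $r\ge h$

$$[U]_{r,B_t}\le C\|\tilde U\|_{r,G_{t+h}}+Chr^{m-1}E(U;B_{t+4h})^{1/2}.\tag{a.5}$$

Subtracting one polynomial $P\in\mathcal P$ from every $U_s$ leaves the residuals unchanged and replaces $\tilde U$ by $\tilde U-P$. Let $h\le r\le1$ and $\Lambda=r^mE(U;B_{5r})^{1/2}$. The Poincaré inequality and (a.4) give $P\in\mathcal P$ with $\|\tilde U-P\|_{r,G_{2r}}\le C\Lambda$. By (a.5), $[U-P]_{r,B_r}\le C\Lambda$. By (a.1), $r^{K/2}|P|_{x,r}\le C(\|u\|_{B_r}+\Lambda)$. Therefore

$$[U]_{r,B_r}+\|\tilde U\|_{L^2(G_r)}\le C\big(\|u\|_{B_r}+r^mE(U;B_{5r})^{1/2}\big).\tag{a.6}$$

Now let $h\le t\le r$. In $\|\tilde U-P\|_{t,G_{2t}}$ the terms with $i\ge1$ are at most $C(t/r)\Lambda$. The term with $i=0$ is at most $C(t/r)^{1/2}\Lambda$, by Hölder's inequality and the embedding $H^1\subset L^{2K/(K-1)}$ on $G_{2r}$ (with $L^\infty$ for $K=1$). By (a.5), $\|u-P\|_{B_t}\le C(t/r)^{1/2}\Lambda$. Adding the bound for $P$,

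$$\|u\|_{B_t}\le C_1(t/r)^{K/2}\|u\|_{B_r}+C(t/r)^{1/2}r^mE(U;B_{5r})^{1/2}.\tag{a.7}$$

**(iv) Products.** For a smooth function $\zeta$, let $\zeta U$ be the field whose $s$-th entry is the Taylor polynomial of degree $m-1$ of $\zeta U_s$ at $x_s$. Its values are $\zeta(x_s)u_s$. Suppose that $r\ge h$ and $|D^i\zeta|\le\lambda_sr^{-i}$ on $B(x_s,h)$ for $1\le i\le m$. Since $D^mU_s=0$, Taylor's theorem gives, when $w_{sn}>0$,

$$|\rho_{sn}(\zeta U)-\zeta(x_n)\rho_{sn}(U)|\le C\lambda_sr^{-m}|U_s|_{x_s,r}.\tag{a.8}$$

## APPENDIX B

### Proof of Lemma 2.3

**(i) Limits of counterexamples.** Consider any sequence of designs, points $x\in\mathcal X_0$, radii and fields that violate (2.4), with $\delta\to0$. The numbers $\theta$ and $\kappa$ may vary along the sequence.

Change variables by $z\mapsto(z-x)/r$. Replace $h$ by $h/r$, the normalizing factor $N$ by $Nr^K$, and $p$ by $p(x+r\,\cdot)$, keeping the same letters. Inequality (2.4) and the estimates of Appendix A are homogeneous under this change. After multiplying $U$ by a constant, we have

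$$x=0,\qquad r=1,\qquad h\to0,\qquad E(U;B_1)=1,\qquad S(U;1)\to0.$$

By (a.4), after subtracting a polynomial, $\tilde U$ is bounded in $H^m(G_{1/2})$. Extend it to $B_{1/2}$ with bounded norm. Along a subsequence, the extensions converge weakly in $H^m$ and strongly in $H^{m-1}$ to some $\phi$ with $\|\phi\|_{H^m}\le C$.

We may also assume that $\mathcal X\cap\bar B_1$ converges in Hausdorff distance to a convex body $\Omega\ni0$. The indicator functions then converge almost everywhere, and every compact subset of the interior of $\Omega$ eventually lies in $\mathcal X$. Put $\mathcal E(t)=\limsup E(U;B_t)$.

Fix $t\le1/12$. Choose $P\in\mathcal P$ with

$$\|\phi-P\|_{t,\Omega\cap B_{3t}}\le Ct^m\|D^m\phi\|_{L^2(\Omega\cap B_{3t})}.$$

Take a smooth $0\le\zeta\le1$ supported in $B_{2t}$, equal to 1 on $B_{3t/2}$, with $|D^i\zeta|\le Ct^{-i}$. Let $V=\zeta(U-P)$. By (a.5),

$$\limsup\,[U-P]_{t,B_{2t+h}}\le C\|\phi-P\|_{t,\Omega\cap B_{3t}}.$$

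By (a.8), $\|v\|+E(V)^{1/2}$ is then bounded, so $E(U,V)\to0$. Again by (a.8), for small $h$,

$$E(U,V)\ge E(U;B_t)-Ct^{-m}E(U;B_{3t})^{1/2}[U-P]_{t,B_{2t+h}}.$$

It follows that

$$\mathcal E(t)\le C\,\mathcal E(3t)^{1/2}\,\|D^m\phi\|_{L^2(\Omega\cap B_{3t})}\qquad(0<t\le1/12),\tag{b.1}$$

with $C$ independent of the sequence.

**(ii) Arbitrary $\mathcal X_0$.** For an integer $k>4$ take $\theta=\delta=1/k$ and $\kappa=K/2-\log2/\log k$, so that $\theta^{K/2-\kappa}=1/2$. If (2.4) failed for infinitely many $k$, we would have $\mathcal E(t)\ge1/4$ for every $t>0$. But (b.1) shows that $\mathcal E(t)\to0$ as $t\to0$.

So (2.4) holds for all large $k$. The number $\kappa$ lies in $((K-1)/2,K/2)$, hence is positive and not an integer. Also $\theta^{-\kappa}=k^{K/2}/2\ge M$ for large $k$. This proves the lemma, except for the bound $\kappa\le1/2$ when $\mathcal X_0$ is regular and $K\ge2$. We now treat that case.

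**(iii) The limit equation.** We may assume that the original centers converge to $x_*\in\mathcal X_0$. The rescaled densities then converge uniformly on $\mathcal X\cap B_1$ to $p_*=p(x_*)$.

If $x_*$ is an interior point, $\Omega=\bar B_1$. Otherwise, the outer unit normals at boundary points tending to $x_*$ converge to the unique normal at $x_*$. Every boundary point of $\Omega$ in $B_1$ then has a supporting hyperplane with that normal. So $\Omega$ is the intersection of $\bar B_1$ with a half-space.

Let $\omega$ be the volume of the unit ball, $d\nu=\omega^{-1}w(|z|)dz$, and $\mathcal P_0=\{q\in\mathcal P:q(0)=0\}$. For $|\gamma|=m$, let $q_\gamma$ be the orthogonal projection of $z^\gamma/\gamma!$ on $\mathcal P_0$ in $L^2(\nu)$. For $|\alpha|=|\gamma|=m$ put

$$R_\gamma(z)=\frac{z^\gamma}{\gamma!}-q_\gamma(z),\qquad a_{\alpha\gamma}=\int R_\alpha R_\gamma\,d\nu=\int\frac{z^\alpha}{\alpha!}R_\gamma\,d\nu.$$

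The $R_\gamma$ are linearly independent, so the matrix $(a_{\alpha\gamma})$ is positive definite. We claim that

$$\int_\Omega\sum_{\alpha,\gamma}a_{\alpha\gamma}D^\alpha\phi\,D^\gamma\psi=0\qquad\text{for all }\psi\in C_c^\infty(B_{1/2}).\tag{b.2}$$

Note that $\psi$ need not vanish on $\partial\Omega$.

Let $T_s\psi$ be the Taylor polynomial of degree $m-1$ at $x_s$, and use the test field

$$V_s(z)=T_s\psi(z)+h^m\sum_\gamma D^\gamma\psi(x_s)\,q_\gamma((z-x_s)/h).$$

Its values are $\psi(x_s)$. With $z_{sn}=(x_n-x_s)/h$, its residuals for $w_{sn}>0$ are $\sum_\gamma D^\gamma\psi(x_s)R_\gamma(z_{sn})+O(h)$. For small $h$ they vanish when $x_s\notin B_{1/2}$. Hence $E(U,V)\to0$, which means that

$$\sum_\gamma\langle F_\gamma,D^\gamma\psi\rangle\to0,\qquad\text{where }F_{\gamma,s}=N_s^{-1}\sum_nw_{sn}R_\gamma(z_{sn})\rho_{sn}(U).$$

It is therefore enough to prove, for $\zeta\in C_c^\infty(B_{1/2})$, that

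$$\langle F_\gamma,\zeta\rangle\to p_*\sum_\alpha a_{\alpha\gamma}\int_\Omega\zeta\,D^\alpha\phi.\tag{b.3}$$

We have $\|F_\gamma\|_{B_1}\le C$ and $\|\zeta\|^2\to p_*\int_\Omega\zeta^2$. By approximation in $L^2(\Omega)$, we may assume that $\zeta$ is supported in the interior of $\Omega$. Near its support, uniformly, $N\operatorname{vol}(Z_n)\to1/p_*$ and $N_s/(Nh^K)\to p_*\omega$.

Write $s(\xi)=s$ for $\xi\in Z_s$, and set $u^*(\xi)=U_{s(\xi)}(\xi)$. We compare

$$\langle F_\gamma,\zeta\rangle=\sum_{s,n}\frac{\zeta(x_s)\,w(|z_{sn}|)R_\gamma(z_{sn})}{NN_s}\,\frac{(U_n-U_s)(x_n)}{h^m}$$

with

$$J=p_*h^{-m}\iint\zeta(\xi)R_\gamma(z)\big[u^*(\xi+hz)-U_{s(\xi)}(\xi+hz)\big]\,d\nu(z)\,d\xi.$$

Split $J$ according to $\xi\in Z_s$ and $\xi+hz\in Z_n$. Only pairs with $x_s\in B_{1/2}$ and $|z_{sn}|\le2$ contribute. Give each such pair the mass $(N^2h^K)^{-1}$; the total mass is bounded. By (a.2), the numbers $g_{sn}=h^{-m}|U_n-U_s|_{x_s,h}$ satisfy $g_{sn}^2\le C(e_s+e_n+\bar e(x_s))$. They are thus bounded in $L^2$ for this measure.

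On the part of $J$ belonging to $(s,n)$ we have $|z-z_{sn}|\le2\delta$, and $h^{-m}(U_n-U_s)$ varies by at most $C\delta g_{sn}$ on $Z_n$. So corresponding terms of the two expressions differ by $o(1)g_{sn}$ times their mass, uniformly. The exception is the pairs with $\big||z_{sn}|-1\big|\le2\delta$, where $w$ may jump. For those pairs the difference is at most $Cg_{sn}$ times the mass, and their total mass is $O(\delta)$ because the design is $\delta$-balanced. By the Cauchy-Schwarz inequality, $\langle F_\gamma,\zeta\rangle-J\to0$.

The polynomial $z\mapsto U_{s(\xi)}(\xi+hz)-u^*(\xi)$ belongs to $\mathcal P_0$, and so is orthogonal to $R_\gamma$. Using this and translating $\xi$,

$$J=p_*\int u^*(\xi)\Big\{h^{-m}\int[\zeta(\xi-hz)-\zeta(\xi)]R_\gamma(z)\,d\nu(z)\Big\}d\xi.$$

In the Taylor expansion of $\zeta$, the terms of degrees $1,\dots,m-1$ drop out by the same orthogonality. The expression in braces thus converges uniformly to $(-1)^m\sum_\alpha a_{\alpha\gamma}D^\alpha\zeta(\xi)$. By (a.2)-(a.3), $u^*-\tilde U\to0$ in $L^2$ near the support of $\zeta$, so $u^*\to\phi$ there. Integration by parts gives (b.3), and hence (b.2).

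**(iv) Regularity of the limit.** Equation (b.2) has constant coefficients and a flat boundary. Consequently

$$\sup_{\Omega\cap B_{1/4}}|D^m\phi|\le C\|\phi\|_{H^m(\Omega\cap B_{1/2})}\le C.\tag{b.4}$$

We recall the classical argument (NIRENBERG (1955)). Cover the set by small cubes that are either interior or have a face on the boundary hyperplane. Testing with $\zeta^{2m}\phi$, for a cutoff $\zeta$, bounds the $H^m$ norm of a solution by its $H^{m-1}$ norm on a larger set. Tangential difference quotients are again solutions, so all tangential derivatives of $\phi$ are locally in $H^m$.

Suppose they are all in $H^k$, with $k\ge m$. Let $\partial$ be the normal derivative and $g=\partial^k\phi'$, where $\phi'$ is $\phi$ or one of its tangential derivatives. The coefficient of $\partial^{2m}$ in the differential equation is positive. Hence $\partial^mg=\sum_{i<m}\partial^ig_i$ with $g_i\in L^2$. Integrating in the normal variable, and using $g\in L^2$, gives $\partial g\in L^2$. This raises $k$ by one, with uniform estimates. The Sobolev embedding then gives (b.4).

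**(v) Conclusion.** By (b.1) and (b.4), the function $\Phi(t)=t^{-K}\mathcal E(t)$ satisfies $\Phi(t)\le C\Phi(3t)^{1/2}$ for $t\le1/12$. Also $\Phi\le12^K$ on $[1/12,1]$. By induction, $\Phi\le C_*=\max(C^2,12^K)$ on $(0,1]$, and $C_*$ does not depend on the sequence.

Take $\kappa=1/2$ and fix $\theta\le1/5$ with $C_*\theta<1$ and $\theta^{-1/2}\ge M$. If (2.4) failed for arbitrarily small $\delta$, we would obtain $\theta^{K-1}\le\mathcal E(\theta)\le C_*\theta^K$, which is impossible. ∎

## APPENDIX C

### Proof of Lemma 2.4

If $u=0$ and $E(U)=0$, then $U=0$ by (a.6). So the quadratic part of (1.2) is positive definite and the minimizer is unique. We denote it here by $U$.

**(i) Localization at scale $b$.** In this step $x$ may be any point of $\mathcal X$. For $\epsilon\le1$, we have $|D^i\eta|\le C\epsilon b^{-i}\eta$ for $1\le i\le m$, and $\eta$ varies by a bounded factor on balls of radius $5b$. Put

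$$I=N^{-1}\sum_s\eta(x_s)(u_s^2+b^{2m}e_s).$$

Cover $\mathcal X$ by balls of radius $b$, centered in $\mathcal X$, whose fivefold dilates have bounded overlap. Then (a.6) gives $N^{-1}\sum_s\eta(x_s)|U_s|_{x_s,b}^2\le CI$. Take $V=\eta U$ in (2.3). By (a.8) and the Cauchy-Schwarz inequality,

$$cI-C\epsilon I\le\langle y,\eta u\rangle\le\|\eta^{1/2}y\|\,I^{1/2},$$

with $c,C$ independent of $\epsilon$. Fixing $\epsilon$ small gives

$$N^{-1}\sum_s\eta(x_s)\big(|U_s|_{x_s,b}^2+b^{2m}e_s\big)\le C\|\eta^{1/2}y\|^2.\tag{c.1}$$

In particular, $W(r)=E(U;B_r)^{1/2}+b^{-m}\|u\|_{B_r}$ satisfies $W(5b)\le Cb^{-m}\|\eta^{1/2}y\|$.

**(ii) From scale $b$ to scale $h$.** Now let $x\in\mathcal X_0$ and $h\le r\le b$, and let $V$ vanish outside $B_r$. By (a.7),

$$\|v\|_{B_t}\le C(t/r)^{1/2}\big(\|v\|+r^mE(V)^{1/2}\big)\qquad(h\le t\le r).$$

Summing over dyadic shells gives

$$N^{-1}\sum_n(r/d_n)^{1/2}v_n^2\le C\big(\|v\|+r^mE(V)^{1/2}\big)^2.$$

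So (2.3) and the Cauchy-Schwarz inequality give

$$S(U;r)\le Cb^{-2m}r^m\big(Y(r)+\|u\|_{B_r}\big).$$

Apply Lemma 2.3 with $M=\max(1,5^{K/2}C_1)$, and apply (a.7) with the radii $\theta r$ and $r/5$. For $r\in\mathcal T\cap[h/\delta,\delta]$ we obtain

$$W(\theta r)\le\theta^{K/2-\kappa}\big(1+C(r/b)^m\big)W(r)+Cb^{-2m}r^mY(r).$$

Only a bounded number of elements of $\mathcal T$ lie outside $[h/\delta,\delta]$. For them we use $W(\theta r)\le W(r)$, which costs a constant factor in total. The product of the factors $1+C(r/b)^m$ over $\mathcal T$ is bounded. Iterating, and using $W(5r)\le W(r/\theta)$ for $r<b$, we get for all $r\in\mathcal T$

$$r^{\kappa-K/2}W(5r)\le Cb^{\kappa-K/2}W(5b)+Cb^{-2m}\sum_{t\in\mathcal T,\ t\ge r}t^{m+\kappa-K/2}Y(t).$$

Since $\kappa$ is not an integer, $\sum_{r\in\mathcal T,\,r\le t}r^{m-j-\kappa}\le C\Gamma_jt^{m-j-\kappa}$ for $t\in\mathcal T$. Multiplying the last display by $r^{m-j-\kappa}$ and summing gives

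$$\sum_{r\in\mathcal T}r^{m-j-K/2}W(5r)\le C\Gamma_jb^{-j}\Pi_j(y).\tag{c.2}$$

**(iii) Proof of (2.5).** The representation by an averaged Taylor polynomial on the convex set $G_b$ (BRENNER and SCOTT (2008), sec. 4.1-4.2) gives

$$|D^\alpha\tilde U(x)|\le Cb^{-j-K/2}\|\tilde U\|_{L^2(G_b)}+C\int_{G_b}|z-x|^{m-j-K}|D^m\tilde U(z)|\,dz.$$

By (a.6), the first term is at most $Cb^{m-j-K/2}W(5b)$. Let $r_*=\min\mathcal T$, so that $r_*\asymp h$. For $r\in\mathcal T$ with $r>r_*$, the integral over $G_r\setminus G_{\theta r}$ is at most $Cr^{m-j-K/2}W(5r)$, by (a.4). On $G_{r_*}$, (a.3) gives $|D^m\tilde U|\le Ch^{-K/2}W(5r_*)$. As $j<m$, the integral over $G_{r_*}$ satisfies the same bound with $r=r_*$. Now (c.2) proves (2.5).

The term $r=r_*$ of (c.2), together with (a.3), also gives

$$h^{m-j}\bar e(x)^{1/2}+|D^\alpha P_x(x)|\le C\Gamma_jb^{-j}\Pi_j(y).\tag{c.3}$$

**(iv) Proof of (2.6).** Let $x=x_s$ and $P=P_x$. Take the field with $V_s=U_s-P$ and all other entries zero. Then

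$$Nh^{2m}E(V)=N_s^{-1}\sum_{n\ne s}w_{sn}V_s(x_n)^2+v_s^2\sum_{t\ne s}\frac{w_{ts}}{N_t}.$$

The ball $B(x_s,h/2)$ contains at least $cNh^K$ observations. It contains at least two, since $Z_s$ cannot cover $G_{h/4}$ when $\delta$ is small. So the last sum is at least $c$, and (a.1) gives $Nh^{2m}E(V)\ge c|V_s|_{x,h}^2$.

We have $E(U,V)=E(V)+E(U-P-V,V)$. The last form involves only the pairs $(s,n)$ and $(t,s)$. For these pairs, the residuals of $U-P-V$ are $h^{-m}(U_n-P)(x_n)$ and $-h^{-m}(U_t-P)(x_s)$. Averaging (a.2) over the neighbors gives

$$Nh^{2m}|E(U-P-V,V)|\le Ch^m\bar e(x)^{1/2}|V_s|_{x,h}.$$

Finally, $u_s=P(x)+v_s$, so (2.3) gives

$$Nh^{2m}E(U,V)=(h/b)^{2m}(y_s-u_s)v_s\le(h/b)^{2m}|y_s-P(x)|\,|v_s|.$$

Combining the three estimates,

$$|U_s-P|_{x,h}\le Ch^m\bar e(x)^{1/2}+C(h/b)^{2m}\big(|y_s|+|P(x)|\big).$$

By (c.3) with $j=0$, $|P(x)|\le C\Gamma_0\Pi_0(y)\le C\Gamma_j\Pi_j(y)$. Since $|D^\alpha U_s(x)|\le|D^\alpha P(x)|+Ch^{-j}|U_s-P|_{x,h}$, a further use of (c.3) proves (2.6). ∎

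## APPENDIX D

### Proof of Theorem 3.1

**(a)** Each risk is at least the largest absolute bias, by Jensen's inequality. It is also at least the expected error when $f^0=0$. We bound these two quantities separately. The argument is the same for both kinds of estimate.

Fix $|\alpha|=j$ and a smooth $\varphi$ supported in the open unit ball with $D^\alpha\varphi(0)=1$. Put $\varphi_{x,\ell}=\varphi((\cdot-x)/\ell)$. Then $cL\ell^\beta\varphi_{x,\ell}\in\mathcal H(\beta,L)$. Let $\lambda\in(0,1)$ be a small constant, and suppose $h\le\lambda b$.

For the bias, take an observation point $x\in\mathcal X_0$, $\ell=\lambda b$, and $y_n=\varphi_{x,\ell}(x_n)$. Then

$$t^{-K/2}Y(t)\le C\min(1,\ell/t)^{K/2}\le C(\ell/t)^{1/2},$$

and so $\Pi_j(y)\le C\lambda^{1/2}$. By Lemma 2.4, the estimate at $x$ has absolute value at most $C\lambda^{1/2}b^{-j}\le\ell^{-j}/2$. The true derivative is $\ell^{-j}$. Multiplying by $cL\ell^\beta$ gives a bias of at least $cLb^{\beta-j}$.

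For the stochastic error, take $\ell=b/\lambda$. Choose at least $c\ell^{-K}$ observation points $z_i\in\mathcal X_0$ at mutual distances greater than $\ell$. Let $a^{(i)}\in\mathbb R^N$ be the weight vector of the estimate at $z_i$.

Apply the bias bound of Theorem 2.1, with smoothness $m$, to $\varphi_{z_i,\ell}$. The estimates at $z_i$ and at $z_k$, $k\ne i$, differ from $\ell^{-j}$ and $0$ respectively by at most $C\ell^{-m}b^{m-j}\le\ell^{-j}/4$. The data vector has Euclidean norm at most $C(N\ell^K)^{1/2}$. Therefore

$$|a^{(i)}-a^{(k)}|\ge c\,\ell^{-j}(N\ell^K)^{-1/2}.$$

Sudakov's inequality states that $q$ centered jointly normal variables, at mutual $L^2$ distances at least $d$, have expected maximum at least $cd\sqrt{\log q}$. For small $b$ it gives the second term.

**(b)** Minimize the penalty over the fields with given values $u$. This shows that $\hat u=Ay$ with $A=(I_N+Q)^{-1}$, where $Q$ is symmetric and non-negative definite and $u'Qu=Nb^{2m}\min E(U)$. The field with $U_s\equiv1$ and all other entries zero gives $Q_{ss}\le C(b/h)^{2m}$. By the Cauchy-Schwarz inequality,

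$$A_{ss}\ge(1+Q_{ss})^{-1}\ge c(h/b)^{2m}.$$

Let $f^0=0$ and condition on all the $|\varepsilon_n|$. Choose $x_s\in\mathcal X_0$ with the largest $|\varepsilon_s|$. Averaging over the signs of the other errors shows that the conditional expectation of $|\hat u_s|$ is at least $A_{ss}|\varepsilon_s|$. This proves the first inequality. The normal case follows because $\mathcal X_0$ contains at least $cN$ observations, by (a.1). ∎

## REFERENCES

AGMON, S. (1982) *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton: Princeton University Press.

ARMSTRONG, S. and R. VENKATRAMAN (2023) "Quantitative Homogenization and Large-Scale Regularity of Poisson Point Clouds", arXiv:2309.12900.

AVELLANEDA, M. and F.-H. LIN (1987) "Compactness Methods in the Theory of Homogenization", *Communications on Pure and Applied Mathematics*, 40, p.803-847.

BRENNER, S. C. and L. R. SCOTT (2008) *The Mathematical Theory of Finite Element Methods*, 3rd ed., New York: Springer.

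BURAGO, D., S. IVANOV and Y. KURYLEV (2014) "A Graph Discretization of the Laplace-Beltrami Operator", *Journal of Spectral Theory*, 4, p.675-714.

CALDER, J. and N. GARCÍA TRILLOS (2022) "Improved Spectral Convergence Rates for Graph Laplacians on ε-Graphs and k-NN Graphs", *Applied and Computational Harmonic Analysis*, 60, p.123-175.

CALDER, J., N. GARCÍA TRILLOS and M. LEWICKA (2020) "Lipschitz Regularity of Graph Laplacians on Random Data Clouds", arXiv:2007.06679.

DUZAAR, F. and G. MINGIONE (2011) "Gradient Estimates via Non-linear Potentials", *American Journal of Mathematics*, 133, p.1093-1149.

EGGERMONT, P. P. B. and V. N. LARICCIA (2006) "Uniform Error Bounds for Smoothing Splines", arXiv:math/0612776.

GARCÍA TRILLOS, N. and R. MURRAY (2019) "A Maximum Principle Argument for the Uniform Convergence of Graph Laplacian Regressors", arXiv:1901.10089.

GARCÍA TRILLOS, N., R. MURRAY and M. THORPE (2022) "Rates of Convergence for Regression with the Graph Poly-Laplacian", arXiv:2209.02305.

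GREEN, A., S. BALAKRISHNAN and R. J. TIBSHIRANI (2021a) "Minimax Optimal Regression over Sobolev Spaces via Laplacian Regularization on Neighborhood Graphs", arXiv:2106.01529.

GREEN, A., S. BALAKRISHNAN and R. J. TIBSHIRANI (2021b) "Minimax Optimal Regression over Sobolev Spaces via Laplacian Eigenmaps on Neighborhood Graphs", arXiv:2111.07394.

HOU, Y. and Y. LI (2026) "Kernel Ridge Regression over Hölder Classes: Function and Derivative Losses", arXiv:2607.26065.

NIRENBERG, L. (1955) "Remarks on Strongly Elliptic Partial Differential Equations", *Communications on Pure and Applied Mathematics*, 8, p.649-675.

NYCHKA, D. (1995) "Splines as Local Smoothers", *Annals of Statistics*, 23, p.1175-1197.

PINHEIRO, M. R. (1991) "A Smoothing-Splines-Like Estimator for Nonparametric Regression with a Linear Generalized Least Squares Interpretation", Working Paper 170, Faculdade de Economia, Universidade Nova de Lisboa.

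SILVERMAN, B. W. (1984) "Spline Smoothing: The Equivalent Variable Kernel Method", *Annals of Statistics*, 12, p.898-916.

STEIN, E. M. (1970) *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press.

STONE, C. J. (1982) "Optimal Global Rates of Convergence for Nonparametric Regression", *Annals of Statistics*, 10, p.1040-1053.

SUN, S. (2013) "Tangent Space Intrinsic Manifold Regularization for Data Representation", *Proceedings of the IEEE China Summit and International Conference on Signal and Information Processing*, p.179-183.

TUO, R. and L. ZOU (2024) "Asymptotic Theory for Linear Functionals of Kernel Ridge Regression", arXiv:2403.04248.
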